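# No Shortcut past Greedy: Low-Regret Embeddings for Graph Bandits are NP-Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits on graphs, the $N$ arms are embedded by an orthonormal representation of a graph $G$, and the regret depends on the representation chosen. An optimal coloring of $\overline G$ gives regret $O(\sqrt{\chi(\overline G)T})$. Such a coloring is NP-hard to find, and greedy coloring has been proposed in its place. We show that, in the worst case, no efficient embedding scheme keeps any polynomial part of this gain. For every $\epsilon>0$ it is NP-hard, under deterministic polynomial-time reductions, to distinguish graphs with $\chi(\overline G)\le N^\epsilon$ from graphs in which *every* embedding kernel has $N^{1-\epsilon}$ eigenvalues of size at least $N^{-\epsilon}$. In the second case every embedding, at every horizon, has minimax regret within a factor $O(N^{2\epsilon})$ of a learner that ignores the graph. In particular, the orthonormal rank (orthogonality dimension) is NP-hard to approximate within $N^{1-\epsilon}$. This answers a question of Chawin and Haviv, who proved hardness for constant factors. The main new tool is an entropy inequality for matrix-valued distributions, derived from monotone expanders.

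## 1 Introduction

A bandit problem with $N$ unrelated arms has minimax regret of order $\min\{T,\sqrt{NT}\}$ [4, 5]. A similarity graph on the arms may reduce this cost. Shreyas, Saha and Bhattacharyya [28] model the rewards as linear in an *orthonormal representation* [23] of the graph: an assignment of unit vectors in which non-adjacent arms are orthogonal. A representation of rank $r$ gives regret $\tilde O(r\sqrt T)$, and the least rank $d^*(G)$ is at most $\chi(\overline G)$. They ask how to find an embedding of the lowest rank, note that the exact problem is NP-hard, and use greedy coloring instead.

**Problem Statement.** Exact hardness leaves the main question open. Orthonormal representations form a continuous family that is much richer than colorings. Moreover, low regret does not need low rank: a quickly decaying spectrum suffices [29]. An efficient scheme could therefore conceivably approach the regret of the optimal coloring without finding any good coloring. Does such a scheme exist?

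**Related Works.** Spectral and kernel bandits [29, 30] bound the regret by an effective dimension of a *given* kernel, and Ma and Scarlett [24] give general lower bounds in that setting. Our subject is the choice of the kernel.

Peeters [26] proved that deciding $d^*(G)\le3$ is NP-hard. Haviv [18] ruled out approximation factors below $3/2$. Chawin and Haviv [11] proved hardness of distinguishing $d^*\le k$ from $d^*\ge2^{(1-o(1))k/2}$ for large constants $k$, and later treated nearly orthonormal representations [12]. These are the strongest published NP-hardness results we know of. The chromatic number is hard to approximate within $N^{1-\epsilon}$ [15, 32], and [11, Sec. 1.2] asks whether the same holds for $d^*$ and for minrank. The coloring result does not transfer, since $\chi(\overline G)$ can be exponential in $d^*(G)$.

**Our results.**

- It is NP-hard to distinguish graphs with $\chi(\overline G)\le N^\epsilon$ from graphs all of whose kernels have $N^{1-\epsilon}$ eigenvalues of size at least $N^{-\epsilon}$ (Thm. 1).
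- Hence $d^*(G)$ is NP-hard to approximate within $N^{1-\epsilon}$ (Cor. 2). The exponent is optimal, since the identity embedding achieves the factor $N$.
- Unless P = NP, every polynomial-time embedding scheme has graphs with $\chi(\overline G)\le N^\epsilon$ on which its kernel has minimax regret $\Omega(N^{-2\epsilon}\min\{T,\sqrt{NT}\})$ for all $T$, with rewards of norm at most one (Cor. 15). A rank lower bound alone would not imply this.
- The main technical step is a condenser with a constant number of outputs that works for matrix-valued distributions (Thm. 12).

**Organization.** Sec. 2 states the main theorem and the tools we cite. Sec. 3 produces a constant gap, and Sec. 4 amplifies it. Sec. 5 derives the regret bounds, and Sec. 6 concludes.

## 2 Preliminaries and Problem Settings

**Preliminaries.** All matrices are real and all projectors are orthogonal. We write $\langle A,B\rangle=\operatorname{tr}A^\top B$, $\|A\|$ for the Frobenius norm, $[A,B]=AB-BA$, and $\tau$ for the trace divided by the dimension. We often use that $\langle A,B\rangle\ge0$ when $A,B\succeq0$. The symbol $\log$ means $\log_2$. Expectations over finite sets are uniform unless stated otherwise.

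### 2.1 Problem setting: Choosing an Embedding

The embedding kernels of $G=([N],E)$ are the Gram matrices of its orthonormal representations:
$$\mathcal K(G)=\{\mathbf K\succeq0:\ K_{ii}=1,\ K_{ij}=0\text{ for distinct non-adjacent }i,j\}.$$
Thus $d^*(G)=\min_{\mathbf K\in\mathcal K(G)}\operatorname{rank}\mathbf K$. A kernel defines the reward class $\{\mathbf K\boldsymbol\beta:\boldsymbol\beta^\top\mathbf K\boldsymbol\beta\le1\}\subseteq[-1,1]^N$. Let $R_T(\mathbf K)$ be the minimax expected regret over this class in $T$ rounds with standard Gaussian noise.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ it is NP-hard, under deterministic polynomial-time reductions, to distinguish the following cases for an $N$-vertex graph $G$.*

- *Yes: $\chi(\overline G)\le N^\epsilon$.*
- *No: every $\mathbf K\in\mathcal K(G)$ has at least $N^{1-\epsilon}$ eigenvalues that are at least $N^{-\epsilon}$.*

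Since $d^*(G)\le\chi(\overline G)$, we obtain:

**Corollary 2.** *For every $\epsilon>0$ it is NP-hard to approximate $d^*(G)$ within a factor $N^{1-\epsilon}$.*

### 2.2 Sound Graphs: Key Intuition

We work with the complement $H=\overline G$, whose edges demand orthogonality. Throughout, $n$ is the size of the input to the reduction, asymptotics are as $n\to\infty$, and $r_{\max}=2^{\log^2n}$.

**Definition 3.** A *packing* of $H$ is a family of matrices $0\preceq\rho_v\preceq I$, $v\in V(H)$, of a common order at most $r_{\max}$, such that $\rho_u\rho_v=0$ on every edge $uv$. The graph $H$ is *$(\alpha,L)$-sound* if every packing and every projector $W$ satisfy
$$\mathbf E_v\operatorname{tr}\rho_v\le\alpha\operatorname{tr}W+L\,\mathbf E_v\operatorname{tr}\big(\rho_v(I-W)\big).\tag{1}$$

For $\rho_v=\mathbf u_v\mathbf u_v^\top$, this says that the embedding cannot be concentrated near a subspace of dimension much below $1/\alpha$.

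The *lift* of $H$ along maps $\phi_1,\dots,\phi_t:V'\to V(H)$ is the graph on $V'$ in which $s,s'$ are adjacent if $\phi_i(s),\phi_i(s')$ are adjacent for some $i$. Its chromatic number is at most $\chi(H)^t$.

We first build a graph with constant parameters. A lift along expander walks makes $\alpha$ polynomially small. A constant number of lifts along a condenser then brings $\alpha$ down to $N^{-1+\epsilon}$.

### 2.3 Results We Use

**(A)** (Khot [21]; see also [25].) There is $c_0>0$ such that for every large integer $k$ there is $\Delta$ for which the following is NP-hard. Given a graph $\Gamma$ on $[n]$ of maximum degree at most $\Delta$, distinguish *Yes:* $\chi(\Gamma)\le2^k$, from *No:* every independent set has at most $2^{-c_0k^2}n$ vertices.

**(B)** (Friedl and Sudan [17, Thm. 7].) Let $|\mathbb F|/D$ exceed an absolute constant. If the restrictions of $g:\mathbb F^m\to\mathbb F$ to uniformly random parametrized lines have average distance $\delta\le1/10$ from degree $D$, then $g$ is within $2\delta$ of a polynomial of total degree at most $D$.

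**(C)** (Margulis, Gabber and Galil; see [19].) For every square number of vertices there is an explicit $8$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $0.9$.

**(D)** (Bourgain and Yehudayoff [8].) There are constants $c_1,d_1>0$ such that for every large $\ell$ there is a set $\mathcal P$ of at most $d_1$ strictly increasing partial maps $[\ell]\to[\ell]$ with $|\bigcup_{\pi\in\mathcal P}\pi(A)|\ge(1+c_1)|A|$ whenever $|A|\le\ell/2$.

We also use standard facts about von Neumann entropy [31]: strong subadditivity, Holevo's bound, the Gibbs variational principle and the Golden–Thompson inequality.

## 3 Proposed Reduction

This section turns (A) into a gap between chromatic number and soundness. The obstacle is that the matrices of a packing need not commute, so they do not directly describe independent sets.

### 3.1 Matrix Replies

A *reply* over a finite set is a family $M=(M_a)$ of positive semidefinite matrices of order at most $r_{\max}$. Put $\Sigma M=\sum_aM_a$, and measure disagreement by
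$$\begin{aligned}d(M,M')&=\tfrac12\|\Sigma M-\Sigma M'\|^2+\sum_{a\ne b}\langle M_a,M'_b\rangle\\&=\tfrac12\|\Sigma M\|^2+\tfrac12\|\Sigma M'\|^2-\sum_a\langle M_a,M'_a\rangle\\&=\tfrac12\Big(\sum_a\|M_a-M'_a\|^2+d(M,M)+d(M',M')\Big).\end{aligned}\tag{2}$$
A map on outcomes pushes a reply forward by summing over its fibers. We write $M|_t$ for the pushforward under evaluation at $t$, or restriction to $t$. By the first line of (2), a common pushforward does not increase $d$. By the third line,
$$d(M,M'')\le2d(M,M')+2d(M',M'').\tag{3}$$

The next lemma is a form of correlation rounding, as in [9].

**Lemma 4.** *Let $\sigma\succeq0$ have order at most $r_{\max}$. Let $X_x$ be symmetric matrices with $X_x^2=I$, and put $P_{x,\pm}=(I\pm X_x)/2$. For i.i.d. indices $x,y$ let*
$$e=\mathbf E\|[X_x,\sigma]\|^2+\mathbf E\|[X_x,X_y]\sigma\|^2.$$
*For every integer $J\ge1$ there are $\Theta_z\succeq0$, indexed by sign functions $z$ and summing to $I$, with*
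$$\mathbf E_x\sum_z\operatorname{tr}(\Theta_z\sigma P_{x,z(x)}\sigma)\ge\Big(1-\sqrt{\ln r_{\max}/J}\Big)\|\sigma\|^2-O(J^4e).$$

*Proof.* Scale so that $\|\sigma\|=1$, and view $\sigma$ as a pure state of two systems. Draw i.i.d. $x_1,\dots,x_J$ and measure $X_{x_1},\dots,X_{x_J}$ in turn on the first system, with outcomes $c_1,\dots,c_J$. Given the indices, the outcomes have mutual information at most $\ln r_{\max}$ with the second system. By the chain rule and Holevo's bound, some $j<J$ satisfies
$$I(c_{j+1};b\mid c_{\le j},x_{\le j+1})\le\ln r_{\max}/J,$$
where $b$ is the outcome of $X=X_{x_{j+1}}$ on the second system.

Let $A_c=P_{x_j,c_j}\cdots P_{x_1,c_1}$. By Parseval's identity,
$$\Pr[c_{j+1}\ne b]=\tfrac14\mathbf E\sum_c\|XA_c\sigma-A_c\sigma X\|^2=\tfrac14\mathbf E\|XU\sigma-U\sigma X\|^2,$$
where $U$ is the ordered product of a uniformly random subset of $X_{x_j},\dots,X_{x_1}$. Move $X$ past each factor of $U$ and then past $\sigma$. For an orthogonal $U'$ we have $\|[X,X_{x_i}]U'\sigma\|\le\|[X,X_{x_i}]\sigma\|+2\|[U',\sigma]\|$, and $\|[U',\sigma]\|$ is subadditive over the factors of $U'$. So the norm is at most a sum of $O(J^2)$ terms, each of mean square at most $e$. Hence $\Pr[c_{j+1}\ne b]=O(J^4e)$.

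By Pinsker's inequality, the best predictor of $b$ from $(c_{\le j},x_{\le j+1})$ errs with probability at most $O(J^4e)+\sqrt{\ln r_{\max}/J}$. Fix $x_{\le j}$ attaining this bound. The predictor is now a sign function $z_c$ of $x_{j+1}$. Take $\Theta_z=\sum_{c:z_c=z}A_c^\top A_c$. □

### 3.2 A Test with Short Answers

Let $\mathbb F$ be a field of characteristic two and size $q$. A *cube* is an affine map $S:\mathbb F^3\to\mathbb F^m$. For a distribution $\nu$ on $\mathbb F^m$, the test $\mathcal T_\nu$ draws a pair $(S,t)$ by one of three equally likely rules:

1. $S$ and $t$ are uniform.
2. $S(0)\sim\nu$, the linear part of $S$ is uniform, and $t\ne0$ is uniform.
3. $S$ is as in rule 2, and $t=0$.

Recent preprints [33, 34] prove the soundness of total-degree tests against entangled provers of any dimension. Lem. 5 is a bounded-dimension statement of that kind, for which we claim no priority. We prove it because we need it for unnormalized replies. Conditioning on the value at one point follows [7, 20].

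**Lemma 5.** *Let $D\ge1$ and $q\ge D\log^{30}n$. Suppose each cube has a reply $M^S$ over polynomials of degree at most $D$ on $\mathbb F^3$, and each point has a reply $M^p$ over $\mathbb F$. Under $\mathcal T_\nu$, let*
$$\mathrm{err}=\mathbf E\,d(M^S|_t,M^{S(t)}),\qquad\mathrm{mass}=\mathbf E\|\Sigma M^S\|^2.$$
*Then some reply $\Phi$ over polynomials of total degree at most $D$ on $\mathbb F^m$ satisfies*
$$\mathbf E_{p\sim\nu}\,d(\Phi|_p,M^p)\le O(\mathrm{err})+o(\mathrm{mass}).$$
*The implied constant is absolute, and the $o(\cdot)$ factor depends only on $n$.*

*Proof.* Call a quantity *small* if it obeys a bound of this form. Put $\xi=D/(q-1)$.

*Step 1: conditioning.* Draw a uniform cube $S$ and uniform affinely independent $t_0,t_1,t_2\in\mathbb F^3$. The points $p_i=S(t_i)$ are independent and uniform. Draw uniform additive characters $\chi_1,\chi_2:\mathbb F\to\{\pm1\}$, and put $x=(p_1,\chi_1)$ and $y=(p_2,\chi_2)$. Let $F_{abc}$ be the sum of $M^S_g$ over all $g$ with $g(t_0)=a$, $\chi_1(g(t_1))=b$ and $\chi_2(g(t_2))=c$. Define
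$$C_{abc}=\mathbf E[F_{abc}\mid p_0,x,y],\qquad C_{ab}=\mathbf E\Big[\sum_cF_{abc}\Bigm|p_0,x\Big],\qquad\sigma_a=\mathbf E\Big[\sum_{b,c}F_{abc}\Bigm|p_0\Big].$$
We claim that
$$\mathbf E\sum_{a,b}\Big\|\sum_cC_{abc}-C_{ab}\Big\|^2+\mathbf E\sum_a\Big\|\sum_bC_{ab}-\sigma_a\Big\|^2+\mathbf E\sum_a\langle C_{a+},C_{a-}\rangle=O(\xi)\,\mathrm{mass}.\tag{4}$$

Given $(t_0,t_1,p_0,x)$, two independent choices of $t_2$ have independent images unless they are coplanar with $t_0,t_1$. This has probability at most $1/q$. So the averaging operator from mean-zero functions of $p_2$ to functions of $S$ has squared norm at most $1/q$. Apply its adjoint to $\sum_cF_{abc}$ and average over $t_0,t_1$. This bounds the first term. The second is bounded in the same way, conditioning on $(t_0,p_0)$.

For the third term, take conditionally independent copies $(S,t_0,t_1)$ and $(S',t_0',t_1')$ given $(p_0,x)$. Give a pair of polynomials the weight $\langle M^S_g,M^{S'}_{g'}\rangle$. The term is at most the expected weight of the pairs with $g(t_0)=g'(t_0')$ and $g(t_1)\ne g'(t_1')$. For each scalar $s\ne0$, the joint law is invariant under
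$$t_0\mapsto t_1+s(t_0-t_1),\qquad t_0'\mapsto t_1'+s(t_0'-t_1').$$
A pair that disagrees at $s=0$ agrees for at most $D$ values of $s$. This proves (4).

*Step 2: approximate commutation.* For fixed $p_0,a$, let $X_x$ be the sign of $C_{a+}-C_{a-}$, with $\operatorname{sign}0=1$, and let $P_\pm$ be its spectral projectors. The block-diagonal part of $C_{a+}+C_{a-}$ is
$$|C_{a+}-C_{a-}|+2P_-C_{a+}P_-+2P_+C_{a-}P_+.$$
Comparing norms gives $\sum_b\|P_{-b}C_{ab}P_{-b}\|^2\le\langle C_{a+},C_{a-}\rangle$.

Write $Y\approx Y'$ if $\mathbf E\sum_a\|Y_a-Y_a'\|^2=O(\sqrt\xi)\,\mathrm{mass}$. For a projector $P$ and $C\succeq0$,
$$\|PC\|^2=\langle C^{1/2}PC^{1/2},C\rangle\le\|PCP\|\,\|C\|.$$
Since $C_{abc}\preceq\sum_{c'}C_{abc'}$, (4) now gives $P_{-b}C_{abc}\approx0$. That is, $X_xC_{abc}\approx bC_{abc}$, and by symmetry $X_yC_{abc}\approx cC_{abc}$. As $\sigma_a\approx\sum_{b,c}C_{abc}$, we get
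$$P_b\sigma_a\approx C_{ab}\approx\sigma_aP_b,\qquad X_xX_y\sigma_a\approx X_yX_x\sigma_a.$$
Also $\|\sigma^{1/2}P\sigma^{1/2}-P\sigma\|\le\|[P,\sigma]\|$, as one checks entrywise in an eigenbasis of $\sigma$. Hence $C_{ab}\approx\sigma_a^{1/2}P_b\sigma_a^{1/2}$.

*Step 3: rounding.* Apply Lem. 4 to each $(p_0,a)$ with $J=\lceil\log^3n\rceil$. Both $J^4\sqrt\xi$ and $\ln r_{\max}/J$ are $o(1)$. Set $\Phi^{p_0}_z=\sum_a\sigma_a^{1/2}\Theta^{p_0,a}_z\sigma_a^{1/2}$. Discarding the nonnegative cross terms between different values of $a$,
$$\mathbf E\sum_z\Big\langle\Phi^{p_0}_z,\sum_aC_{a,z(x)}\Big\rangle\ge\mathbf E\sum_a\|\sigma_a\|^2-o(\mathrm{mass}).$$
Since $\Sigma\Phi^{p_0}=\mathbf E[\Sigma M^S\mid p_0]$, the second line of (2) gives
$$\mathbf E\,d\big(\Phi^{p_0}|_x,\chi_1(M^S|_{t_1})\big)\le\mathbf E\|\Sigma M^S\|^2-\mathbf E\sum_a\|\sigma_a\|^2+o(\mathrm{mass}).$$
The first two terms on the right equal the expected disagreement at $p_0$ of two independent cubes through $p_0$. By (3), this is $O(\mathrm{err})$. By (3) again, we can fix $p_0$ so that $\mathbf E\,d(\Phi^{p_0}|_x,\chi_1(M^{p_1}))$ is small.

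Map each $z$ to a function $g:\mathbb F^m\to\mathbb F$ by choosing $g(p)$ so that $\chi\mapsto\chi(g(p))$ is nearest to $z(p,\cdot)$. If $g(p)\ne a$, then $z(p,\chi)\ne\chi(a)$ for at least a quarter of the characters. So the pushforward $\Psi$ has $\mathbf E_p\,d(\Psi|_p,M^p)$ small, for uniform $p$.

*Step 4: passing to polynomials.* Let $\delta_S(g)$ be the distance of $g\circ S$ from degree $D$, and put $B_S=\sum_g\delta_S(g)\Psi_g$. Then $\|B_S\|^2\le\langle B_S,\Sigma\Psi\rangle$, and
$$\langle B_S,\Sigma\Psi\rangle\le\langle B_S,\Sigma M^S\rangle+\tfrac12\|\Sigma\Psi-\Sigma M^S\|^2+\tfrac12\|B_S\|^2\le\mathbf E_t\,d(\Psi|_{S(t)},M^S|_t)+\tfrac12\|B_S\|^2.$$
Hence $\mathbf E_S\langle B_S,\Sigma\Psi\rangle$ is small. By (B), each $g$ is within $10\,\mathbf E_S\delta_S(g)$ of a polynomial of degree at most $D$. Let $\Phi$ be the pushforward of $\Psi$ to nearest polynomials. Then
$$\mathbf E_p\,d(\Phi|_p,\Psi|_p)\le\mathbf E_p\,d(\Psi|_p,\Psi|_p)+10\,\mathbf E_S\langle B_S,\Sigma\Psi\rangle,$$
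so $\mathbf E_p\,d(\Phi|_p,M^p)$ is small.

Under rule 2 the point $S(t)$ is uniform, and distinct polynomials differ at half or more of the nonzero $t$. So $\mathbf E\,d(\Phi|_S,M^S)$ is small for those cubes. Evaluating at $t=0$ and using rule 3 finishes the proof. □

We now shorten the answers by one round of composition, as in [3]. A *question* is a subspace $\mathsf q$ of linear forms on $\mathbb F_2^n$, and an *answer* is an element of its dual $\mathsf q^*$. A linear map on $\mathbb F_2^n$ defines the question spanned by its coordinates, and an answer to that question determines a value of the map. A *check* is a pair $(\mathsf q,\mathsf p)$ of a long question and a short question, with $\mathsf p\subseteq\mathsf q$.

For a vertex $v$ of $\Gamma$, let $\mathsf w_v$ be spanned by the coordinates of $v$ and its neighbors. Its *good* answer is $1$ at $v$ and $0$ at the neighbors. For any $z\in\mathbb F_2^n$, the vertices at which $z$ is good form an independent set.

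**Lemma 6.** *Given $\Gamma$ of maximum degree at most $\Delta$, one can list in polynomial time a distribution $\mathcal D$ on checks with $\dim\mathsf q\le(\log\log n)^{O(1)}$, in which every $\mathsf w_v$ occurs as a long question, and which has the following property. Suppose the independent sets of $\Gamma$ have size at most $sn$. Then any replies $M^{\mathsf q}$ to the long questions and $\dot M^{\mathsf p}$ to the short questions satisfy*
$$\mathbf E_v\|M^{\mathsf w_v}_{\mathrm{good}}\|^2\le8s\cdot\mathrm{mass}+O_\Delta(\mathrm{err})+o(\mathrm{mass}),$$
*where $\mathrm{err}=\mathbf E_{\mathcal D}\,d(M^{\mathsf q}|_{\mathsf p},\dot M^{\mathsf p})$ and $\mathrm{mass}=\mathbf E_{\mathcal D}\|\Sigma M^{\mathsf q}\|^2$.*

*Proof.* Let $h=\lceil\log n\rceil$, $m=\lceil\log n/\log h\rceil$ and $D=mh$. Let $q$ be a power of two in $[\log^{40}n,2\log^{40}n)$. Identify $[n]$ with part of a grid of side $h$ in $\mathbb F^m$, and let $\nu$ be uniform on $[n]$. Interpolation extends $z\in\mathbb F_2^n$ linearly to a polynomial $\hat z$ of degree at most $D$.

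Let $m'=3\lceil\log(D+1)\rceil$ and $\iota(t)=(t_i^{2^j})_{i\le3,\,0\le j<m'/3}$. Writing exponents in binary gives, for each cube $S$, a multilinear polynomial $\hat z_S$ on $\mathbb F^{m'}$ with $\hat z_S\circ\iota=\hat z\circ S$. It depends linearly on $z$.

With probability $1/2$, $\mathcal D$ does the following. It draws $S$ as in $\mathcal T_\nu$, and lets $\nu_S$ be the conditional law of $\iota(t)$ given $S$. It draws $(S',t')$ from $\mathcal T_{\nu_S}$, and outputs the questions $z\mapsto\hat z_S\circ S'$ and $z\mapsto\hat z_S(S'(t'))$. Otherwise, $\mathcal D$ outputs $\mathsf w_v$ for a uniform $v$, together with a uniformly chosen coordinate of $\mathsf w_v$. There are $q^{O(m+m')}=n^{O(1)}$ checks, of dimension $O(m'^3\log q+\Delta)$.

Apply Lem. 5 with degree $m'$ for each $S$, and pull the resulting polynomials back along $\iota$. This gives replies to the cubes $S$, of degree at most $m'D$. The short question $z\mapsto\hat z_S(\iota(t))$ depends only on the point $S(t)$. So these replies have error $O(\mathrm{err})+o(\mathrm{mass})$ in $\mathcal T_\nu$, and by (2) their mass is $O(\mathrm{mass}+\mathrm{err})$.

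Apply Lem. 5 again, and map each polynomial $g$ to $(\mathbf 1[g(u)=1])_{u\in[n]}$. We obtain a reply $\Phi$ over $\mathbb F_2^n$ whose average disagreement with the short replies to single coordinates is $O(\mathrm{err})+o(\mathrm{mass})$. By (3) and a union bound over the coordinates of $\mathsf w_v$,
$$e:=\mathbf E_v\,d(\Phi|_{\mathsf w_v},M^{\mathsf w_v})\le O_\Delta(\mathrm{err})+o(\mathrm{mass}).$$
Let $B_v$ be the sum of $\Phi_z$ over the $z$ that are good at $v$. Then
$$\mathbf E_v\|B_v\|^2\le\mathbf E_v\langle B_v,\Sigma\Phi\rangle\le s\|\Sigma\Phi\|^2\le s(4\,\mathrm{mass}+4e).$$
Finally, $\mathbf E_v\|M^{\mathsf w_v}_{\mathrm{good}}-B_v\|^2\le2e$ by (2). □

### 3.3 The Base Graph

The base graph is a conflict graph in the style of [14], for a version of the graph linearity test of [27]. Extra coordinates make every outcome satisfiable, in the spirit of the randomized proofs of [15, 21]. Work in $\mathbb F_2^{n+2k}$, and let $\mathsf s$ be the space of forms in the last $2k$ coordinates.

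**Algorithm 1** (a random affine subspace, with constant parameters $k,j$)

1. Draw independent short questions $\mathsf p_1,\dots,\mathsf p_j$ from $\mathcal D$, and a uniform $v\in[n]$. Put $\mathsf r=\sum_i\mathsf p_i$.
2. Draw independent uniform forms $y_1,\dots,y_k\in\mathsf r+\mathsf s$.
3. Independently for $l=1,\dots,k$, do the following. For $i\le j$ draw a long question $\mathsf q_i$ conditioned on $\mathsf p_i$. Set $\mathsf q_{j+1}=\mathsf w_v$, and draw fresh long questions $\mathsf q_{j+2},\dots,\mathsf q_{2j}$. Draw a uniform form $x_l$ from $\mathsf t_l=\mathsf s+\sum_i\mathsf q_i$.
4. Draw uniform bits $b_l,c_l$ and output
$$\{z:\ z\text{ is good at }v,\ y_l(z)=b_l\text{ and }x_l(z)=c_l\text{ for all }l\}.$$

Call an outcome *regular* if the $\mathsf s$-components of its $2k$ forms are linearly independent. This has probability above $1/4$. The number $A$ of outcomes is at least $n$ and polynomial in $n$, so we can list them deterministically with their probabilities.

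Take $\lfloor8Ap\rfloor$ copies of each regular outcome of probability $p$. This gives at least $A$ vertices. Use each vertex between one and four times so that the total is a power of four. Join two vertices if their affine subspaces are disjoint, and call the graph $H_0$. Under a uniform vertex, each outcome has at most $32$ times its probability in Algorithm 1.

**Theorem 7.** *There is $c_2>0$ such that the following holds for large $k$, a suitable constant $j$, and large $n$. In the Yes case of (A), $\chi(H_0)\le8^k$. In the No case, $H_0$ is $(2^{-c_2k^2},16^k)$-sound.*

*Proof.* In the Yes case, consider the at most $2^k4^k$ points whose first $n$ coordinates are the indicator of a color class. Each regular subspace contains one of them: take the class of $v$ and solve for the last $2k$ coordinates. These points give a proper coloring of $H_0$.

In the No case, put $s=2^{-c_0k^2}$. Fix a packing and a projector $W$. We may assume $w=\operatorname{tr}W>0$. For a form $x$, let $Q_{x,c}$ project onto the span of the ranges of all $\rho_u$ whose subspace lies in $\{z:x(z)=c\}$. Then $Q_{x,0}Q_{x,1}=0$. Put $O(x)=I-2Q_{x,1}$. For a space of forms $\mathsf t$ and $g\in\mathsf t^*$, define
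$$\hat O_g=\mathbf E_{x\in\mathsf t}(-1)^{g(x)}O(x),\qquad M^{\mathsf t}_g=W\hat O_g^2W/\sqrt w.$$
By Parseval's identity $\Sigma M^{\mathsf t}=W/\sqrt w$, which has norm one.

*Step 1: good answers rarely collide.* This step follows [16, 20]. Draw i.i.d. checks $(\mathsf q_i,\mathsf p_i)_{i\le2j}$ and put $\mathsf t=\mathsf s+\sum_i\mathsf q_i$. For fixed $\mathsf p_{\le j}$ and $a\in\mathsf r^*$, define
$$M^{a,\mathsf q}_b=\mathbf E\Big[\sum_{g:\ g|_{\mathsf r}=a,\ g|_{\mathsf q}=b}M^{\mathsf t}_g\Bigm|\mathsf p_{\le j},\ \mathsf q_{j+1}=\mathsf q\Big].$$
Define $\dot M^{a,\mathsf p}$ likewise, conditioning on $\mathsf p_{j+1}=\mathsf p$. We apply Lem. 6 to these replies, sum over $a$, and average over $\mathsf p_{\le j}$. The total mass is at most one. By the first line of (2), the total error has two parts.

- The space $\mathsf t$ is symmetric in the $j$ independent questions $\mathsf q_{j+1},\dots,\mathsf q_{2j}$. So the variances of $\Sigma M^{a,\mathsf q}$ over $\mathsf q$ sum to at most $1/j$. Since $\Sigma\dot M^{a,\mathsf p}=\mathbf E[\Sigma M^{a,\mathsf q}\mid\mathsf p]$, the first part is at most $1/(2j)$.
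- Draw $\mathsf t,\mathsf t'$ independently given $\mathsf p_{\le j+1}$, and then $(g,g')$ with probability $\langle M^{\mathsf t}_g,M^{\mathsf t'}_{g'}\rangle$. The second part is the probability that $g,g'$ agree on $\mathsf p_1,\dots,\mathsf p_j$ but not on $\mathsf p_{j+1}$. By exchangeability it is at most $1/(j+1)$.

So for a large constant $j$,
$$\gamma:=\mathbf E\sum_a\|M^{a,\mathsf w_v}_{\mathrm{good}}\|^2\le8s+O_\Delta(1/j)+o(1)\le9s.$$

*Step 2: hashing.* For an outcome of Algorithm 1, let
$$B_l=\mathbf E_{J\subseteq[k],\,y\in\mathsf w_v}\ (-1)^{\sum_{i\in J}b_i+\mathrm{good}(y)}\ O\Big(x_l+y+\sum_{i\in J}y_i\Big).$$
This is a symmetric contraction. If $u$ is a vertex with this outcome, then $B_l$ acts as $(-1)^{c_l}$ on the range of $\rho_u$.

For $\beta\in(\mathsf r+\mathsf s)^*$, let $\Psi_\beta$ be the conditional expectation, given $(\mathsf p_{\le j},v)$, of the sum of $M_g^{\mathsf t_l}$ over those $g$ that extend $\beta$ and are good at $v$. By Parseval's identity,
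$$F:=\mathbf E_{\mathsf t_l,x_l}WB_l^2W=\sqrt w\sum_\beta\mathbf 1[\beta(y_i)=b_i\text{ for all }i]\,\Psi_\beta.$$
The indicators are pairwise independent with mean $2^{-k}$. Also $\sqrt w\sum_\beta\Psi_\beta\preceq W$. Summing $\Psi_\beta$ over the extensions of $a$ gives $M^{a,\mathsf w_v}_{\mathrm{good}}$, so $\mathbf E\sum_\beta\|\Psi_\beta\|^2\le\gamma$. Therefore
$$F\preceq2^{-k}W+F',\qquad\text{where }\ \mathbf E\|F'\|^2\le w\gamma.\tag{5}$$

*Step 3: iteration.* Let $\Pi_l$ project onto $\bigcap_{i\le l}\ker(I-B_i^2)$. Put $W_0=W$. For $l\ge1$, let $W_l$ be the spectral projector of $W\Pi_lW$ for the eigenvalues that are at least $1-16^{-l}$.

A unit vector $u$ in the range of $W_{l+1}$ has $\langle u,(I-\Pi_l)u\rangle\le16^{-l-1}$, so $\|u-W_lu\|\le1/4$. Since $B_{l+1}^2\succeq\Pi_{l+1}$,
$$\|B_{l+1}W_lu\|\ge\sqrt{15/16}-1/4>1/\sqrt2.$$
Hence $\operatorname{tr}W_{l+1}\le2\operatorname{tr}(W_lB_{l+1}^2)$. The projector $W_l$ does not depend on $(\mathsf t_{l+1},x_{l+1})$, so (5) gives
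$$\mathbf E\operatorname{tr}W_{l+1}\le2^{1-k}\,\mathbf E\operatorname{tr}W_l+2w\sqrt\gamma.$$
It follows that $\mathbf E\operatorname{tr}W_k\le(2^{-k(k-1)}+12\sqrt s)\,w$.

Finally, a vertex $u$ satisfies $\rho_u\preceq\Pi_k$ for its own outcome. So $\operatorname{tr}\rho_u-16^k\operatorname{tr}(\rho_u(I-W))$ is at most the number of eigenvalues of $\Pi_kW\Pi_k$ above $1-16^{-k}$. That number is at most $\operatorname{tr}W_k$, because $\Pi_kW\Pi_k$ and $W\Pi_kW$ have the same nonzero spectrum. Averaging over vertices proves (1) with $\alpha=32(2^{-k(k-1)}+12\sqrt s)$. □

## 4 Towards the Optimal Gap

### 4.1 Whitening

If a lift is not sound, we can rescale a violating packing so that its average is the identity. The rescaling must not magnify the part outside $W$ too much. We ensure this by cutting the spectrum at a suitable index.

**Lemma 8.** *Let $H$ be $(\alpha,L)$-sound with $L\ge1$, and let $H'$ be its lift along maps $\phi_i:V'\to V(H)$. For $\alpha',\theta,\zeta\in(0,1)$ put*
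$$\Lambda=\Big\lceil\Big(\frac{4L}{\theta\zeta}\Big)^{1/\theta}\Big\rceil,\qquad L'=\frac{36L}{\theta^2\zeta\,\alpha'^{\,\theta}},\qquad\kappa=\Big(\frac3{\theta\alpha'}\Big)^{1+\theta}.$$
*If $H'$ is not $(\alpha',L')$-sound, there are matrices $0\prec\sigma_s\preceq\kappa I$ and projectors $\Pi^i_v$ such that, for every $i$,*
$$\mathbf E_s\sigma_s=I,\qquad\mathbf E_v\tau(\Pi^i_v)\le2\Lambda\alpha,\qquad\mathbf E_s\tau\big(\sigma_s(I-\Pi^i_{\phi_i(s)})\big)\le2\zeta.\tag{6}$$

*Proof.* Take a packing $(\rho_s)$ and a projector of rank $w$ that violate (1). Let $1\ge\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar\rho=\mathbf E\rho_s$, and let $m$ be their sum. Then $1\le w<m/\alpha'$ and $\sum_{j>w}\lambda_j<m/L'$.

Choose $r\le w$ to maximize $r^{1+\theta}\lambda_r$, and call the maximum $\Omega$. Since $L'\ge36$,
$$\tfrac23m\le\sum_{j\le w}\lambda_j\le\int_0^\infty\min\{1,\Omega x^{-1-\theta}\}\,dx\le\tfrac2\theta\,\Omega^{1/(1+\theta)}.$$
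Using $r<m/\alpha'$, we get $\lambda_r\ge1/\kappa$ and $r\lambda_r\ge\theta^2m\alpha'^{\,\theta}/9$. Consequently
$$\sum_{j>\Lambda r}\lambda_j\le\frac{r\lambda_r}{\theta\Lambda^\theta}+\frac m{L'}\le\frac{\zeta\,r\lambda_r}{2L}.\tag{7}$$

Let $A$ be the contraction into $\mathbb R^r$ that sends the $j$-th eigenvector of $\bar\rho$ to $\sqrt{\lambda_r/\lambda_j}\,\mathbf e_j$ for $j\le r$, and the others to zero. Put $\sigma_s=A\rho_sA^\top/\lambda_r$. Then $\mathbf E\sigma_s=I$ and $\sigma_s\preceq\kappa I$.

Fix $i$. Let $W$ project onto the top $\Lambda r$ eigenvectors of $\bar\rho$, or onto all of them if there are fewer. Let $Q_v$ project onto the span of the ranges of the $\rho_s$ with $\phi_i(s)=v$. Within the range of $Q_v$, let $P_v$ be the spectral projector of $Q_v(I-W)Q_v$ for the eigenvalues that are at most $1/(2L)$. The $P_v$ form a packing of $H$, so (1) gives $\mathbf E\operatorname{tr}P_v\le2\alpha\Lambda r$. Also $Q_v-P_v\preceq2L\,Q_v(I-W)Q_v$, so (7) gives
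$$\mathbf E_s\operatorname{tr}\big(\rho_s(I-P_{\phi_i(s)})\big)\le\zeta\,r\lambda_r.$$
Let $\Pi^i_v$ project onto the range of $AP_v$. Since $(I-\Pi_v^i)A=(I-\Pi_v^i)A(I-P_v)$, we obtain (6) with $\zeta$ in place of $2\zeta$. Replacing $\sigma_s$ by $(1-\zeta)\sigma_s+\zeta I$ makes the matrices positive definite. □

We attach entropies to such a family as follows. Let the $\sigma_s$ have order $r$, and put $\omega_s=\sigma_s/(r|V'|)$, so that $\sum_s\omega_s=I/r$. For a function $Z$ on $V'$, define
$$\omega^Z_z=\sum_{s:Z(s)=z}\omega_s,\qquad\mathsf H(Z)=-\sum_z\operatorname{tr}(\omega_z^Z\ln\omega_z^Z)-\ln r.$$
This is the entropy of $Z$ conditioned on an $r$-dimensional quantum system. We write $\mathsf H(A\mid Z)=\mathsf H(A,Z)-\mathsf H(Z)$.

### 4.2 Expander Walks

The lift below is the derandomized graph product of [1]. Its analysis for packings uses entropy.

**Theorem 9.** *For every $\eta\in(0,1)$ there is a polynomial-time reduction from (A), with a suitable $k$, to graphs $H_1$ whose order $n_1\ge n$ is a power of two. In the Yes case $\chi(H_1)\le n_1^\eta$. In the No case $H_1$ is $(n_1^{-1/100},n_1^\eta)$-sound.*

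*Proof.* Put $g=\lceil k^{3/2}\rceil$, and place the $g$-th power of the expander (C) on $V(H_0)$. Let $t$ be least with $8^{gt}\ge|V(H_0)|$. Let $V'$ be the set of walks with edges $e_1,\dots,e_t$ and vertices $v_0,\dots,v_t$. Let $H_1$ be the lift along the maps $v_0,\dots,v_t$. Then $2^{3gt}\le n_1\le2^{6gt}$. In the Yes case, $\chi(H_1)\le8^{k(t+1)}\le n_1^{2k/g}\le n_1^\eta$ for large $k$.

In the No case, apply Lem. 8 with $\alpha'=n_1^{-1/100}$, $\theta=\eta$ and $\zeta=4^{-g}$. Here $\Lambda=2^{O_\eta(g)}$, so $2\Lambda\,2^{-c_2k^2}\le4^{-g}$ for large $k$. Also $L'\le n_1^\eta$ for large $n$, and $\kappa=O(n_1^{1/50})$. It suffices to rule out a family satisfying (6).

For a uniformly distributed function $Z$ of the walk, put $\sigma^Z=\mathbf E[\sigma_s\mid Z]$ and
$$D(Z)=\mathbf E\,\tau(\sigma^Z\ln\sigma^Z)=\ln|\operatorname{range}Z|-\mathsf H(Z)\ge0.$$
Strong subadditivity gives
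$$D(v_0,e_{\le i})-D(v_0,e_{<i})\ge D(e_i)-D(v_{i-1}).$$
Summing over $i$,
$$\ln\kappa\ge D(s)\ge\sum_{i=1}^t\Big(D(e_i)-\tfrac12D(v_{i-1})-\tfrac12D(v_i)\Big).$$
The $i$-th term equals $\mathbf E\,\tau\big(\sigma^{e_i}(\ln\sigma^{e_i}-\frac12\ln\sigma^{v_{i-1}}-\frac12\ln\sigma^{v_i})\big)$. By the Gibbs principle and Golden–Thompson, it is at least $-\ln\mathbf E\,\tau(\sqrt{\sigma^{v_{i-1}}}\sqrt{\sigma^{v_i}})$.

Let $Y_i=\mathbf E\sqrt{\sigma^{v_i}}$. Then $Y_i^2\preceq\mathbf E\sigma^{v_i}=I$. Split the identity as $\Pi^i_{v_i}+(I-\Pi^i_{v_i})$ and apply Cauchy–Schwarz to each part. By (6),
$$\tau(Y_i^2)\le\tau(Y_i)\le2^{-g}+\sqrt{2\zeta}\le3\cdot2^{-g}.$$
The spectral bound for the expander, applied entrywise, now gives
$$\mathbf E\,\tau\big(\sqrt{\sigma^{v_{i-1}}}\sqrt{\sigma^{v_i}}\big)\le3\cdot2^{-g}+0.9^g\le2^{-g/7}$$
for large $k$. Hence $\kappa\ge2^{gt/7}\ge n_1^{1/42}$, a contradiction for large $n$. □

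### 4.3 Surprisal Vectors

The last stage needs a finer invariant than entropy. Consider tuples of matrices indexed by $s\in V'$, with the Frobenius inner product summed over $s$. Define
$$\psi=(\sqrt{\omega_s})_s,\qquad\mathbf h(A\mid Z)=\Big(\big(\ln\omega^Z_{Z(s)}-\ln\omega^{A,Z}_{A(s),Z(s)}\big)\sqrt{\omega_s}\Big)_s.$$
Then $\|\psi\|=1$ and $\langle\psi,\mathbf h(A\mid Z)\rangle=\mathsf H(A\mid Z)$. The vector $\mathbf h(A\mid Z)$ depends only on the partitions defined by $Z$ and by $(A,Z)$, and it obeys the chain rule. We write $\mathbf h(A)$ when $Z$ is constant.

Lem. 10 uses the resolvent method of Petz, in the quantitative form of Carlen and Vershynina [10].

**Lemma 10.** *Let $Z'$ determine $Z$, and let $A$ be a bit that takes both values on every fiber of $Z'$. Then $I_0:=\mathsf H(A\mid Z)-\mathsf H(A\mid Z')\ge0$, and for every $\delta\in(0,1)$,*
$$\|\mathbf h(A\mid Z)-\mathbf h(A\mid Z')\|^2\le50\,\delta+4I_0\ln(1/\delta).$$

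*Proof.* Abbreviate $\omega_z=\omega^Z_z$ and $\omega_{az}=\omega^{A,Z}_{a,z}$. Let $\mathcal H$ be the space of tuples $(B_{A(s),Z(s)}\sqrt{\omega_s})_s$, where the $B_{az}$ are arbitrary matrices. Define an operator $\mathcal M$ on $\mathcal H$ by $B_{az}\mapsto\omega_zB_{az}\omega_{az}^{-1}$. It is self-adjoint and positive definite, with quadratic form $\sum_{a,z}\operatorname{tr}(B_{az}^\top\omega_zB_{az})$. Moreover,
$$(\ln\mathcal M)\psi=\mathbf h(A\mid Z),\qquad\langle\psi,\mathcal M\psi\rangle=2,\qquad\langle\psi,\mathcal M^{-1}\psi\rangle=\sum_{a,z}\operatorname{tr}(\omega_{az}\omega_z^{-1}\omega_{az})\le1.\tag{8}$$
Define $\mathcal H'\supseteq\mathcal H$ and $\mathcal M'$ in the same way from $Z'$. The quadratic form of $\mathcal M'$ restricts on $\mathcal H$ to that of $\mathcal M$.

For $t>0$ let $u_t=(\mathcal M+t)^{-1}\psi$ and $u'_t=(\mathcal M'+t)^{-1}\psi$. These vectors maximize $2\langle\psi,u\rangle-\langle u,(\mathcal M'+t)u\rangle$ over $\mathcal H$ and $\mathcal H'$ respectively. Completing the square gives $\langle\psi,u_t'-u_t\rangle\ge t\|u_t'-u_t\|^2$. Since $\ln x=\int_0^\infty(\frac1{1+t}-\frac1{x+t})\,dt$,
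$$\mathbf h(A\mid Z)-\mathbf h(A\mid Z')=\int_0^\infty(u_t'-u_t)\,dt,\qquad I_0\ge\int_0^\infty t\|u_t'-u_t\|^2\,dt.$$
From (8) and $(x+t)^2\ge4xt$ we get $\|u_t\|^2\le1/(4t)$ and $\|u_t-\psi/t\|^2\le1/(2t^3)$. The same bounds hold for $u_t'$. So the ranges $t<\delta$ and $t>1/\delta$ contribute at most $5\sqrt\delta$ to the norm of the first integral. By Cauchy–Schwarz, the remaining range contributes at most $\sqrt{2I_0\ln(1/\delta)}$. □

A classical bit with constant surprisal is either determined or unbiased; compare [2]. The next lemma is a matrix version whose constant does not depend on the dimension.

**Lemma 11.** *Let $A$ be a bit that takes both values on every fiber of $Z$. If $\beta\in[0,\ln2]$ and $\|\mathbf h(A\mid Z)-\beta\psi\|\le\xi$, then $(e^\beta-1)(2-e^\beta)=O(\xi^{1/4})$.*

*Proof.* Let $R_a=(\bigoplus_z\omega_{az})^{1/4}$, $R=(R_0^4+R_1^4)^{1/4}$ and $\mu=e^{\beta/4}$. Since $\operatorname{tr}R^4=1$, any product of two of $R,R_0,R_1$ has Frobenius norm at most one.

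For $x>0$ we have $(x^{1/4}-\mu)^2\le\frac14|\ln x-\beta|\max\{x,2\}^{1/2}$. Apply this to the operator $\mathcal M$ above, using (8) and Cauchy–Schwarz:
$$\sum_a\|RR_a-\mu R_a^2\|^2=\|(\mathcal M^{1/4}-\mu)\psi\|^2\le\xi/2.\tag{9}$$

Put $C=\mu^2R^2-R_0^2-R_1^2$. By (9), the matrix
$$RCR=\sum_a\big(\mu^2R_a^4-(RR_a)(RR_a)^\top\big)$$
has trace norm $O(\sqrt\xi)$. The square root is operator monotone, so $R_a^2\preceq R^2$, and $R^{-1}CR^{-1}$ has operator norm at most $2$. Therefore
$$\|C\|^2=\operatorname{tr}(RCR\cdot R^{-1}CR^{-1})=O(\sqrt\xi).$$

Write $\simeq$ for equality up to $O(\xi^{1/4})$, and put $p=\operatorname{tr}R_0^2R_1^2$. Comparing the squared norms of $\mu^2R^2$ and $R_0^2+R_1^2$ gives $e^\beta\simeq1+2p$. Next, (9) and its transpose give
$$\mu^2\operatorname{tr}(RR_0R_1R)\simeq e^\beta p,\qquad\operatorname{tr}R_0^3R_1\simeq\mu^{-1}\operatorname{tr}(R_0^2RR_1)\simeq p,$$
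and likewise $\operatorname{tr}R_0R_1^3\simeq p$. So $0\simeq\operatorname{tr}(R_0R_1C)\simeq(e^\beta-2)p$. Substituting $2p\simeq e^\beta-1$ proves the claim. □

### 4.4 A Condenser from Monotone Expanders

Take $\mathcal P$ from (D), and add the empty map, the identity and all inverses. Its size remains bounded. There are at most $4^\ell$ increasing partial maps, so exhaustive search finds $\mathcal P$ in time $2^{O(\ell)}$. For $s=(X,Y)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$ and $\pi\in\mathcal P$, define
$$Z^\pi_i=\begin{cases}X_i+Y_{\pi(i)}&\text{if }i\in\operatorname{dom}\pi,\\X_i&\text{otherwise.}\end{cases}$$
The *outputs* are $Y$ and all the $Z^\pi$. They include $X$.

Condensers with a constant number of outputs appear in [6, 32]. Li and Zhong [22] use outputs of the form $X+\mathbf AY$, built from dimension expanders, and analyze them for classical sources. The link between monotone and dimension expanders is from [13]. We need a statement for matrix-valued sources, and prove it by a different argument.

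**Theorem 12.** *For every $\epsilon\in(0,1/2)$ there is $\delta>0$ such that the following holds for large $\ell$ and all $b\in[\epsilon,1-\epsilon]$. There is no family of matrices $0\prec\sigma_s\preceq2^{(2b+\delta)\ell}I$ with $\mathbf E\sigma_s=I$ for which every output $Z$ has projectors $\Pi^Z_z$ satisfying*
$$\mathbf E_z\tau(\Pi_z^Z)\le2^{-b\ell},\qquad\mathbf E_s\tau\big(\sigma_s(I-\Pi^Z_{Z(s)})\big)\le2/\ell^2.$$

*Proof.* Suppose such a family exists, with matrices of order $r$. Put $\beta=(1-b)\ln2$. The upper bound on $\sigma_s$ gives $\mathsf H(X,Y)\ge(2\beta-\delta)\ell$.

*Step 1: entropies of the outputs.* For an output $Z$, sample an eigenvalue $p$ of $\bigoplus_z\omega^Z_z$ with probability $p$, and put $L_Z=-\ln(rp)$. Then $L_Z\ge0$ and $\mathbf EL_Z=\mathsf H(Z)$. By hypothesis, the largest $\lfloor re^{\beta\ell}\rfloor$ eigenvalues carry all but $2/\ell^2$ of the mass. There are $r2^\ell$ eigenvalues in total. So for $u\ge0$,
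$$\Pr[L_Z\ge\beta\ell+u]\le2/\ell^2+e^{-u},\qquad\Pr[L_Z\ge\ell+u]\le e^{-u}.$$
Thus $\mathbf E(L_Z-\beta\ell)_+^2=O(1)$ and $\mathsf H(Z)\le\beta\ell+O(1)$. For large $\ell$, every output therefore satisfies
$$\mathsf H(Z)-\mathsf H(X\mid Y)\le2\delta\ell,\qquad\mathsf H(Z)-\mathsf H(Y\mid X)\le2\delta\ell.\tag{10}$$
Also $\mathbf EL_X\ge\mathsf H(X\mid Y)\ge(\beta-\delta)\ell-O(1)$. So $(\beta\ell-L_X)_+$, which is at most $\ell$, has mean at most $\delta\ell+O(1)$. Hence
$$\|\mathbf h(X)-\beta\ell\psi\|^2=\mathbf E(L_X-\beta\ell)^2\le2\delta\ell^2.\tag{11}$$

*Step 2: comparing coordinates.* Define
$$\mathbf x_i=\mathbf h(X_i\mid X_{<i},Y),\qquad\mathbf y_i=\mathbf h(Y_i\mid Y_{<i},X),\qquad\mathbf z_i^\pi=\mathbf h(Z^\pi_i\mid Z^\pi_{<i}).$$
Let $x_i,y_i,z_i^\pi$ be their inner products with $\psi$. Comparing partitions shows that
$$\mathbf x_i=\mathbf h(Z_i^\pi\mid Z^\pi_{<i},Y),\qquad\mathbf y_{\pi(i)}=\mathbf h(Z_i^\pi\mid Z^\pi_{<i},X,Y_{<\pi(i)})\quad(i\in\operatorname{dom}\pi).$$
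The second identity uses monotonicity, which makes $Z^\pi_{<i}$ a function of $X$ and $Y_{<\pi(i)}$. So Lem. 10 applies to the pairs $(\mathbf z_i^\pi,\mathbf x_i)$ and $(\mathbf z_i^\pi,\mathbf y_{\pi(i)})$. In particular, $z_i^\pi\ge x_i$ and $z_i^\pi\ge y_{\pi(i)}$.

By (10) and the chain rule, $\sum_i(z^\pi_i-x_i)\le2\delta\ell$ and $\sum_i(z_i^{\mathrm{id}}-y_i)\le2\delta\ell$. Since $\mathcal P$ is closed under inverses,
$$\begin{aligned}\sum_\pi\sum_{i\in\operatorname{dom}\pi}(z_i^\pi-y_{\pi(i)})&=\sum_\pi\sum_{i\in\operatorname{dom}\pi}(z_i^\pi-y_i)\\&\le\sum_\pi\sum_{i\in\operatorname{dom}\pi}\big((z_i^\pi-x_i)+(z_i^{\mathrm{id}}-y_i)\big)\le4|\mathcal P|\delta\ell.\end{aligned}$$
Put $\delta'=\delta\ln(1/\delta)$. Lem. 10 now gives
$$\sum_\pi\sum_i\|\mathbf z_i^\pi-\mathbf x_i\|^2+\sum_\pi\sum_{i\in\operatorname{dom}\pi}\|\mathbf z_i^\pi-\mathbf y_{\pi(i)}\|^2=O(\delta'\ell).\tag{12}$$

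*Step 3: expansion.* Apply (12) along the chain $\mathbf x_i,\ \mathbf z_i^\pi,\ \mathbf y_{\pi(i)},\ \mathbf z^{\mathrm{id}}_{\pi(i)},\ \mathbf x_{\pi(i)}$. This yields
$$\sum_\pi\sum_{i\in\operatorname{dom}\pi}\|\mathbf x_i-\mathbf x_{\pi(i)}\|^2=O(\delta'\ell).$$
The graph with edges $\{i,\pi(i)\}$ has bounded degree and constant expansion. By Cheeger's inequality it has a constant spectral gap. So the $\mathbf x_i$ have mean squared distance $O(\delta')$ from their average.

By (12) for the empty map, the same is true of the vectors $\mathbf h(X_i\mid X_{<i})$. Their average is $\mathbf h(X)/\ell$. By (11), some $i$ therefore satisfies $\|\mathbf h(X_i\mid X_{<i})-\beta\psi\|^2=O(\delta')$. Lem. 11 gives
$$(2^{1-b}-1)(2-2^{1-b})=O(\delta'^{\,1/8}).$$
The left side is bounded away from zero for $b\in[\epsilon,1-\epsilon]$, so this fails for small $\delta$. □

**Corollary 13.** *For every $\epsilon\in(0,1/200)$ there are $c,\eta_0>0$ such that the following holds for fixed $\eta\in(0,\eta_0]$, $b\in[1/100,1-\epsilon]$ and large $\ell$. If $H$ has vertex set $V=\mathbb F_2^\ell$ and is $(|V|^{-b},|V|^\eta)$-sound, then its lift to $V'=V^2$ along the outputs is $(|V'|^{-b-c},|V'|^{2\sqrt\eta})$-sound.*

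*Proof.* Take $\delta\le\epsilon$ from Thm. 12. Put $c=\delta/4$ and $\eta_0=(\delta/20)^2$. Apply Lem. 8 with $\alpha'=|V'|^{-b-c}$, $\theta=\sqrt\eta$ and $\zeta=\ell^{-2}$. Then $\Lambda=2^{\theta\ell}\ell^{O(1)}$ and $L'\le|V'|^{2\theta}$. Put $b'=b-2\theta\in[\epsilon,1-\epsilon]$. For large $\ell$,
$$2\Lambda|V|^{-b}\le2^{-b'\ell},\qquad\kappa=O\big(2^{(2b'+2c+6\theta)\ell}\big)\le2^{(2b'+\delta)\ell}.$$
So a family satisfying (6) would contradict Thm. 12 with parameter $b'$. □

### 4.5 Proof of Theorem 1

Fix $\epsilon'=\min\{\epsilon/2,1/300\}$, and take $c,\eta_0$ from Cor. 13 for $\epsilon'$. Start with the graph of Thm. 9, and lift repeatedly as in Cor. 13 until the soundness exponent reaches $1-\epsilon'$. At most $\lceil1/c\rceil$ lifts are needed, and this number does not depend on $\eta$.

Each lift squares the order of the graph, raises the chromatic number to a bounded power, and replaces $\eta$ by $2\sqrt\eta$ in the second soundness parameter. Choose the initial $\eta$ so small that Cor. 13 applies at every step, and that the final graph $H$, of order $N$, has these properties:

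- In the Yes case, $\chi(H)\le N^{\epsilon'}$.
- In the No case, $H$ is $(N^{-1+\epsilon'},N^{\epsilon'})$-sound.

The construction is deterministic and takes polynomial time. In particular, $N\le r_{\max}$ for large $n$. Output $G=\overline H$.

In the No case, let $\mathbf K\in\mathcal K(G)$ be the Gram matrix of $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^N$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The matrices $\mathbf u_v\mathbf u_v^\top$ form a packing of $H$, and their average has eigenvalues $\lambda_i/N$. Let $W$ project onto its top $w=\lfloor N^{1-\epsilon'}/2\rfloor$ eigenvectors. By (1),
$$1\le\frac12+\frac{N^{\epsilon'}}N\sum_{i>w}\lambda_i\le\frac12+N^{\epsilon'}\lambda_{w+1}.$$
So at least $N^{1-\epsilon'}/2$ eigenvalues are at least $N^{-\epsilon'}/2$. For large $N$ this is the No case of the theorem. □

## 5 Lower Bound

We now turn eigenvalues into regret, by the change of measure of [5].

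**Theorem 14.** *Suppose $\mathbf K$ has at least $pN$ eigenvalues that are at least $\lambda>0$, where $p\ge4/\sqrt N$. Then for every $T\ge1$,*
$$R_T(\mathbf K)\ge\frac p2\min\Big\{\sqrt\lambda\,T,\ \frac p4\sqrt{NT}\Big\}.$$

*Proof.* Let $\Pi$ project onto the eigenvectors with eigenvalue at least $\lambda$. Put $\mu=\min\{\sqrt\lambda,\frac p4\sqrt{N/T}\}$ and $\mathbf f^i=\mu\Pi\mathbf e_i$. Each $\mathbf f^i$ is in the reward class, since $\mathbf f^{i\top}\mathbf K^\dagger\mathbf f^i\le\mu^2/\lambda\le1$. For a uniform $i$ and any fixed arm $j$,
$$\mathbf E_if^i_i\ge\mu p,\qquad\mathbf E_i(f^i_j)^2\le\mu^2/N,\qquad|f^i_j|\le\mu.$$

Fix a learner. Let $\mathbb P_i$ and $\mathbb P_0$ be the laws of its history under $\mathbf f^i$ and under zero rewards. Then $\mathbf E_i\,\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\mu^2/(2N)$. Under $\mathbb P_0$, the sum $\sum_tf^i_{i_t}$ has mean at most $\mu T/\sqrt N$ on average over $i$. By Pinsker's inequality, passing to $\mathbb P_i$ adds at most $\mu^2T\sqrt{T/N}$. The average regret is therefore at least
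$$\mu T\big(p-N^{-1/2}-\mu\sqrt{T/N}\big)\ge\mu Tp/2.\qquad\square$$

An *embedding scheme* is an algorithm that maps each graph $G$ to a kernel $\mathbf K_G\in\mathcal K(G)$ with rational entries.

**Corollary 15.** *Assume P ≠ NP, and let $\epsilon\in(0,1/2)$. For every deterministic polynomial-time embedding scheme there are infinitely many graphs $G$ with $\chi(\overline G)\le N^\epsilon$ such that, for all $T$ simultaneously,*
$$R_T(\mathbf K_G)\ge\tfrac18N^{-2\epsilon}\min\{T,\sqrt{NT}\},\qquad\text{whereas}\qquad\inf_{\mathbf K\in\mathcal K(G)}R_T(\mathbf K)=O\big(\sqrt{N^\epsilon T}\big).$$

*Proof.* Decreasing $\epsilon$ strengthens the claim, so assume $1/\epsilon$ is an integer. The eigenvalues of $\mathbf K_G$ that are at least $N^{-\epsilon}$ can be counted in polynomial time, from the inertia of the rational matrix $\mathbf K_G^{1/\epsilon}-I/N$. If this count were below $N^{1-\epsilon}$ on all but finitely many Yes instances, it would decide the problem of Thm. 1. So infinitely many Yes instances have count at least $N^{1-\epsilon}$, and Thm. 14 gives the lower bound.

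For the upper bound, embed each class of an optimal coloring of $\overline G$ by its own basis vector. Rewards are then constant on classes. Running MOSS [4] on one arm per class gives regret $O(\sqrt{\chi(\overline G)T})$. □

**Remark 16.** A learner that ignores the graph has regret $O(\min\{T,\sqrt{NT}\})$ for every kernel. So the lower bound of Cor. 15 is tight up to a factor $O(N^{2\epsilon})$ at every horizon. As in [28], each kernel is evaluated on its own reward class. The result is a worst-case statement, and is consistent with greedy embeddings performing well on special graph families.

## 6 Conclusion and Future works

Unless P = NP, neither the rank nor the regret of the best orthonormal embedding can be approximated polynomially better than by the identity embedding. This holds even when the complement graph has a coloring with only $N^\epsilon$ colors. Efficient guarantees must therefore rely on further structure of the graph.

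Our proof uses positive semidefiniteness throughout, so it does not settle the minrank part of the question in [11]. It would also be useful to identify natural graph classes on which kernels with few large eigenvalues can be found efficiently, although good colorings cannot.
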